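# A Dichotomy for the Exact Best Linear Unbiased Estimate from Privatized Contingency Tables with Unequal Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private releases, such as the 2020 U.S. Census, contain noisy versions of several overlapping contingency tables. If the noise is uncorrelated and has constant variance within each table, the SEA BLUE algorithm of Awan, Edwards, Bartholomew and Sillers turns the $n$ noisy counts into the best linear unbiased estimate (BLUE) with $O(1)$ passes and $O(n)$ operations. We determine for which fixed sets of tables this remains possible with arbitrary variances and arbitrary numbers of levels.

There are exactly two obstructions, one on three variables and one on four. If neither occurs, we compute the exact BLUE, invariants included, with $O(1)$ passes and $O(n)$ operations, after an $O(n^{3/2})$ setup that uses only the variances. If either occurs, then for suitable numbers of levels and almost all variances, every exact linear procedure with $d$ passes needs $\Omega(n\log n/\log 2d)$ operations, and $n^{1+1/(3d)-o(1)}$ operations when $d$ is fixed. These lower bounds are unconditional and allow unlimited setup. They concern exact computation, not computation to a fixed tolerance. We also show that every set of tables admits linear cost when the variances depend on at most two variables, and that this fails for three.

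## 1. Introduction

Differential privacy (Dwork et al., 2006) protects individuals by randomizing published statistics. For the 2020 Census, independent noise was added to detailed tables and to many of their margins (Abowd et al., 2022). The same quantity can then be estimated in many conflicting ways. The BLUE reconciles these estimates, has the least variance among linear unbiased estimates, and supports confidence intervals. It is a weighted least squares projection, so the difficulty lies in computing it at scale.

Awan et al. (2024) computed this projection with a collection step and a down pass, under the assumption that all counts in a table have the same variance. That assumption fails when, for example, counties receive different privacy budgets or some counts are published without noise. Their estimate can then be far from optimal, and they ask whether the procedure can be modified for unequal variances and for invariants.

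We settle the exact version of this question for every set of observed tables, which we call a *design*. Throughout, the noise is uncorrelated, the design is fixed, and the numbers of levels may grow. The answer depends on two patterns among the observed tables, after all other variables are ignored:

- the *triangle* $AB,\ AC,\ BC,\ ABC$;
- the *strip* $AB,\ ABC,\ BCD,\ CD$, with no table containing $ABCD$.

Our results are as follows.

1. Without these patterns, a collection step and a down pass give the exact BLUE at cost $O(n)$ for all variances, including zero. The weights are computed once from the variances, in $O(n^{3/2})$ operations.
2. With either pattern, and suitable numbers of levels, no exact linear procedure has both $O(n)$ cost and $n^{o(1)}$ passes. This holds for almost all variances, and hence for some that are arbitrarily close to equal.
3. Suppose there are $k$ variables with equally many levels, and we observe the detailed table and all margins of order at most $r<k$. Then $O(n)$ cost with $O(1)$ passes is attainable for all variances if and only if $r\le k/2$.
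4. For every design, $O(n)$ cost with $O(1)$ passes is attainable when the variances depend on at most two variables.

The lower bound is the main contribution. It covers every arrangement of aggregation, differencing and reweighting, even one chosen after unlimited computation on the variances. For a three-way table with $I$ levels per variable, the matrix to be inverted has order only about $I^2$, while $n$ is about $I^3$. A bound slightly superlinear in the order of that matrix therefore says nothing. Our proof makes a constant fraction of all $I^3$ variances contribute to the difficulty. Proofs are collected in Appendix B.

### 1.1 Related Work

Hay et al. (2010) gave a two-pass algorithm for counts on a tree. Cumings-Menon and Zhuravlev (2024) extended it to a tree of geographies with a dense covariance matrix at each node. BlueDown (Ghazi et al., 2026) incorporates equality constraints and compresses these matrices using the symmetry among race categories. These methods are linear in the number of geographies, but use dense linear algebra over the remaining attributes. Lemma 6 below is the standard analysis of variance decomposition, which also underlies that compression and the work of Xiao et al. (2023).

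Our algorithm is sparse block elimination, analyzed with the path criterion of Rose, Tarjan and Lueker (1976). The new ingredient is Lemma 7, a relative of the strong Helly property (Golumbic and Jamison, 1985).

Pandolfi, Papaspiliopoulos and Zanella (2024) show that Cholesky factors can be dense in crossed designs. Such results do not exclude other exact methods, since a sparse inverse can have a cheaper representation than its triangular factors (Eberly et al., 2007). Kyng and Zhang (2017) reduce general linear systems to structured ones, and De Loera and Onn (2004) prove hardness for integer three-way tables. Both establish hardness by reduction, whereas our bounds need no hypothesis.

We use the dimension method of Shoup and Smolensky (1996), who applied it to Vandermonde matrices. See also Raz (2010), Kumar and Volk (2019), and, for the connection with sumsets, Narayanan (2026). Selecting paths by quadratic exponents follows ideas of Strassen (1987) and Coppersmith and Elkin (2006). Lemma 15 uses product trees (Borodin and Moenck, 1974) and recursive paths resembling the digital lines of Brady (1998).

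## 2. Background and Notation

### 2.1 Contingency Table Notation

Let $\mathcal A$ be a finite set of variables, where $A\in\mathcal A$ has $|A|$ levels. A *table* is a subset $S\subset\mathcal A$, and $V^S$ is its set of cells. The true counts $Y^S_v$, $v\in V^S$, are the margins of the *detailed table* $Y^{\mathcal A}$. We abbreviate $\{A,B\}$ as $AB$ and $\{1,\dots,J\}$ as $[J]$.

A design $\mathcal O$ is a list of observed tables, with repetitions allowed. It need not include the detailed table. The number of noisy counts is $n=\sum_{S\in\mathcal O}|V^S|$. The *trace* of $S$ on a set $H$ is $S\cap H$. A set of variables is *covered* if some observed table contains it.

### 2.2 Cost and Passes

**Definition 1 (Linear procedure).** A *linear procedure* is a directed acyclic graph whose sources are the noisy counts. Every other node holds a weighted sum of its predecessors, and designated nodes hold the outputs. The *cost* is the number of edges. The number of *passes* is the length of a longest path. The graph and its weights may depend in any way on the design, the levels and the variances.

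This is the usual model of a linear circuit, with cost as size and passes as depth. For a fixed design, SEA BLUE has $O(1)$ passes and $O(n)$ cost.

**Remark 2.** Nonlinear arithmetic does not help. If nodes computing differentiable functions produce a linear map on an open set of inputs, the chain rule gives a linear procedure for that map on the same graph.

### 2.3 Differential Privacy

The noise variances are public, and our procedures read only these variances and the noisy counts. They are therefore post-processing, and they preserve the privacy guarantee of the release.

## 3. Problem Setup and Main Result

We observe $\widetilde Y^S_v=Y^S_v+\text{noise}$ for $S\in\mathcal O$ and $v\in V^S$. Awan et al. consider three assumptions:

- **(A1)** The noise has mean zero and known covariance $\Sigma$.
- **(A2)** The noise is uncorrelated, so $\Sigma=\operatorname{diag}(\sigma)$ for a vector of variances $\sigma$.
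- **(A3)** The variance is constant within each table.

We assume only (A1) and (A2). Our upper bounds also allow zero variances, which represent invariants.

Let $\mathcal L\subset\mathbb R^n$ be the space of margins of real detailed tables. Unbiasedness is required for all means in $\mathcal L$. A *constraint* is an element of $\mathcal L^\perp$. If $\sigma>0$ and the rows of $\Phi$ are a basis of the constraints, the BLUE of the observed tables is $P(\sigma)\widetilde Y$, where

$$P(\sigma)=\mathrm{Id}-\Sigma\Phi^\top G^{-1}\Phi,\qquad G=\Phi\Sigma\Phi^\top. \tag{1}$$

Estimates of their margins follow by summation.

**Definition 3 (Obstructions).** Three distinct variables form a *triangle* if $AB$, $AC$, $BC$ and $ABC$ all occur as traces of observed tables on them. Four distinct variables form a *strip* if $AB$, $ABC$, $BCD$ and $CD$ all occur as traces on them, and $ABCD$ does not. A design is *obstructed* if it has a triangle or a strip.

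**Theorem 4 (Dichotomy).** *Fix a design $\mathcal O$ and assume (A1) and (A2). Implied constants may depend on $\mathcal O$.*

1. *Suppose $\mathcal O$ is unobstructed. For all numbers of levels and all $\sigma\ge0$, a linear procedure with $O(1)$ passes and $O(n)$ cost computes the BLUE. Its weights can be found with $O(n^{3/2})$ arithmetic operations and $O(n)$ memory.*
2. *Suppose $\mathcal O$ is obstructed. Give $I$ levels to each variable of one obstruction and two levels to the others, so that $n=\Theta(I^3)$. For large $I$ and Lebesgue almost every $\sigma>0$, every linear procedure that computes the BLUE in $d$ passes has cost*
$$\Omega\!\left(\frac{n\log n}{\log 2d}\right),$$
*uniformly in $d$. For each fixed $d$, the cost is also $\Omega\big(n^{1+1/(3d)}/\log^3 n\big)$.*

In the second case, linear cost thus requires $n^{\Omega(1)}$ passes.

**Example 5.** The design of all margins of $k$ variables is obstructed exactly when $k\ge3$. The following designs are unobstructed.

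- Any collection of tables of order at most two.
- The detailed table, the total, the one-way margins, and two-way margins that form a triangle-free graph.
- Any design on two hierarchies that includes the detailed table. Here the variables form two ordered lists, and each table contains an initial segment of each list. An example is a regularly branching geography crossed with regularly nested age bins. There is no triangle, because two of any three variables lie in the same list.

Both halves of the proof use the following decomposition. We say that the variances *depend only on* $H\subset\mathcal A$ if, within each table, the variance of a count is a function of its coordinates in $H$.

**Lemma 6.** *Suppose the variances depend only on $H$. An invertible linear map, not depending on $\sigma$, splits the estimation problem into separate problems indexed by $w\in V^{\mathcal A\setminus H}$. The problem for $w$ has uncorrelated noise and design*
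$$\mathcal O_U=(S\cap H: S\in\mathcal O,\ S\supset U),\qquad U=\{A:w_A\ne1\}.$$
*Its variances are the original ones, multiplied by fixed positive constants. The map and its inverse take $O(1)$ passes and $O(n)$ cost.*

*Moreover, a vector lies in $\mathcal L$ if and only if every two of its tables $S,T$ have the same margin on $S\cap T$.*

## 4. Exact Algorithm for Unobstructed Designs

### 4.1 Overlaps Between Tables

An *overlap* is the intersection of two observed tables. Two overlaps are *adjacent* if their union is covered. A family of overlaps is *connected* if its adjacency graph is connected.

**Lemma 7.** *In an unobstructed design, every nonempty connected family $F$ of overlaps has members $R,R'$, possibly equal, such that $R\cup R'$ is covered and $R\cap R'=\bigcap F$.*

For such a pair,
$$\frac{|V^R|\,|V^{R'}|}{|V^{\bigcap F}|}=|V^{R\cup R'}|\le n. \tag{2}$$
This inequality bounds the number of weights in the algorithm.

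### 4.2 Collection Step and Down Pass

For each pair $S,T$ of observed tables, form the *group* of constraints that equates their margins on $S\cap T$. Number the groups $1,\dots,g$ so that their overlaps satisfy $|V^{R_1}|\ge\dots\ge|V^{R_g}|$. In this section $\Phi$ contains all these constraints, which may be redundant. Subscripts refer to groups, and $D^+$ is the Moore–Penrose inverse of $D$.

**Algorithm 1.**

1. *Setup.* Set $G=\Phi\Sigma\Phi^\top$. For $j=1,\dots,g$, put $D_j=G_{jj}$ and $L_{ij}=G_{ij}D_j^+$ for $i>j$. Then replace $G_{ii'}$ by $G_{ii'}-L_{ij}G_{ji'}$ for all $i,i'>j$.
2. *Collection step.* For $j=1,\dots,g$, put $z_j=(\Phi\widetilde Y)_j-\sum_{i<j}L_{ji}z_i$.
3. *Down pass.* For $j=g,\dots,1$, put $\lambda_j=D_j^+z_j-\sum_{i>j}L_{ij}^\top\lambda_i$.
4. Return $\widehat Y=\widetilde Y-\Sigma\Phi^\top\lambda$.

**Theorem 8.** *For any design and any $\sigma\ge0$, Algorithm 1 returns a self-consistent BLUE that preserves the invariants. If the design is unobstructed, Steps 2–4 take $O(1)$ passes and $O(n)$ cost, and Step 1 takes $O(n^{3/2})$ operations and $O(n)$ memory.*

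This is part 1 of Theorem 4. The setup can be reused, so each replicate in the Monte Carlo confidence intervals of Awan et al. also costs $O(n)$.

## 5. Lower Bound for Obstructed Designs

The entries of a cheap procedure satisfy many polynomial relations. We show that the entries of $P(\sigma)$ satisfy too few.

### 5.1 A Measure of Complexity

**Definition 9.** For a set $\mathcal M$ of complex arrays of a given shape, $h_t(\mathcal M)$ is the dimension of the space of functions on $\mathcal M$ given by polynomials of degree at most $t$ in the entries. We write $\mathcal P=\{P(\sigma):\sigma>0\}$.

**Lemma 10.**

1. *Taking a subset or an affine image does not increase $h_t$.*
2. *For the $N$-fold Cartesian product, $h_{Nt}(\mathcal M^N)\ge h_t(\mathcal M)^N$.*
3. *Suppose $M_\varepsilon(w)\to M_0(w)$ for every $w\in W$ as $\varepsilon\to0$, after each entry is multiplied by a scalar that does not depend on $w$. Then $h_t(M_\varepsilon(W))\ge h_t(M_0(W))$ for all small $\varepsilon$.*
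4. *Let $M(\sigma)$ be a matrix that is rational in a vector $\sigma>0$, with image $\mathcal M$. For almost every $\sigma$, each procedure for $M(\sigma)$ with cost $s$ and $d$ passes satisfies $h_t(\mathcal M)\le\binom{s+dt}{s}$ for all $t$.*

### 5.2 From Tables to Grid Matrices

A *grid matrix* is a complex square matrix indexed by the positions of the grid $[J]\times[J']$, whose entry is zero unless the two positions share a grid row or a grid column. Let $\mathcal R(J,J')$ be the set of inverses of invertible grid matrices.

Define a graph $\Gamma(J,J')$ as follows. Its *main nodes* form the grid $[2J]\times[2J']$. Each row has $2J'$ extra nodes, joined to all main nodes of that row. Each column has $2J$ extra nodes, joined to all main nodes of that column.

**Definition 11.** A design with given levels *realizes* a graph *with $p$ constraints* if there are a set $\mathcal K$ of counts, and a basis $\mathcal U$ of the constraints involving only $\mathcal K$, such that:

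- $\mathcal U$ has $p$ members, with coefficients in $\{0,\pm1\}$, and the nodes of the graph are members of $\mathcal U$;
- each member of $\mathcal U$ has a *private* count, which appears in no other member;
- for each edge $uv$, some count appears in $u$ and $v$ and in no other member.

**Lemma 12.** *Give every variable $I\ge4$ levels, and let $J=\lfloor I/4\rfloor$.*

1. *A design on three variables that form a triangle, or on four that form a strip, realizes $\Gamma(J,J)$ with $O(I^2)$ constraints.*
2. *Let $k/2<r<k$. The detailed table on $k$ variables with all margins of order at most $r$ realizes $I^{2r-k-1}$ disjoint copies of $\Gamma(J,JI^{k-r-1})$ with $O(I^r)$ constraints.*

**Lemma 13.** *If a design realizes $N$ disjoint copies of $\Gamma(J,J')$ with $p$ constraints, then*
$$h_{Nt}(\mathcal P)\ge (Nt+1)^{-p}\,h_t(\mathcal R(J,J'))^N.$$

### 5.3 Packing Hard Problems into the Grid

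Fix $m\times m$ matrices $\Lambda_1,\dots,\Lambda_{\ell-1}$. Each choice of complex diagonal matrices $W_1,\dots,W_\ell$ gives an array listing all the partial products
$$W_j\Lambda_{j-1}W_{j-1}\cdots\Lambda_iW_i,\qquad 1\le i\le j\le\ell. \tag{3}$$
The set $\mathcal G$ of these arrays is a *layered family* of length $\ell$ and width $m$. It has $\ell m$ parameters.

A grid matrix with $J\le J'$ has about $JJ'^2$ parameters. The next lemma turns a constant fraction of them into independent copies of any small layered family.

**Lemma 14.** *If $J\ge2\ell^2m$ and $J'\ge4$, there is an integer $N'$ with $JJ'^2/(256\ell m)\le N'\le JJ'^2$ such that*
$$h_{N't}(\mathcal R(J,J'))\ge h_t(\mathcal G)^{N'}\quad\text{for all }t.$$

**Lemma 15.** *For every $q\ge1$ there are layered families with*

1. *$\ell=3^q$, $m=16\cdot4^q$, and $h_t\ge2^t$ at $t=q\ell m/48$;*
2. *$\ell=q+3$, $m=2^{q+1}$, and $h_t\ge2^{qt}$ at $t=2^q$.*

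In the first family, $\log h_t$ exceeds the number of parameters by a factor of order $q$. This is the source of the factor $\log n$ in Theorem 4.

**Theorem 16.** *Let $I\to\infty$ with $n\le I^{O(1)}$. Suppose a design realizes $N$ disjoint copies of $\Gamma(J,J')$ with $O(n/I)$ constraints, where $J=\Theta(I)$, $J'\ge J$ and $NJJ'^2=\Theta(n)$. Then there are $t_1=\Omega(n\log n)$, $t_2=\Omega(n/\log n)$ and a constant $c>0$ such that*
$$h_{t_1}(\mathcal P)\ge2^{t_1/2},\qquad h_{t_2}(\mathcal P)\ge(cI/\log^2I)^{t_2}. \tag{4}$$
*For any rational family of matrices satisfying (4), and almost every value of its parameters, a procedure with $d$ passes has cost*
$$\Omega(n\log n/\log2d),\qquad\text{and }\ \Omega(nI^{1/d}/\log^3n)\ \text{ for fixed }d. \tag{5}$$

## 6. Application to Common Designs

The first application gives every variable the same number of levels.

**Theorem 17 (Order of the margins).** *Fix $1\le r<k$. Suppose we observe the detailed table and all margins of order at most $r$, on $k$ variables with $I$ levels each. If $r\le k/2$, the BLUE has a procedure with three passes and $O(n)$ cost for every $\sigma\ge0$. If $r>k/2$, the lower bounds (5) hold for almost every $\sigma>0$.*

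The second describes how far (A3), which is the case $H=\emptyset$, can be relaxed.

**Corollary 18 (Partly equal variances).** *Suppose the variances depend only on $H$.*

1. *Part 1 of Theorem 4 holds for every design if $|H|\le2$. It also holds if the detailed table is observed and no triangle lies in $H$.*
2. *If a triangle lies in $H$, part 2 of Theorem 4 holds for that triangle and almost every $\sigma$ of this form.*

For a state and its counties, the variances in any design may therefore vary freely with the county and with one further attribute. The PL94 tables described by Awan et al. do contain a triangle. Its variables have few levels, however, so our asymptotic bound makes no claim about that file.

The last application includes a classical problem unrelated to privacy.

**Corollary 19.** *With $I$ levels per variable, the bounds (5) hold in each of the following problems:*

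1. *computing the weighted least squares fit of a three-way table by the model $f(a,b)+f'(a,c)+f''(b,c)$, for almost all cell weights;*
2. *computing the BLUE from a three-way table and all its margins, for any fixed positive variances in the margins and almost all variances in the detailed table.*

A violation of (A3) in a single table is thus enough to rule out an exact procedure with linear cost and a bounded number of passes.

## 7. Discussion and Future Work

Theorem 4 shows when the scalability of SEA BLUE depends on equal variances. For unobstructed designs it does not, apart from a one-time setup. For obstructed designs, no modification can remain exact for all levels and variances while keeping linear cost and a bounded number of passes. A curator can avoid the obstruction through the choice of tables, or by limiting the variables on which the budget depends.

The result has three limits. First, it does not apply at a fixed numerical tolerance. When variance ratios within tables are bounded, iteration preconditioned by SEA BLUE converges geometrically. Second, the exceptional variances form a null set but include useful cases, such as those of Corollary 18. Third, we do not know whether the rates in (5) are sharp, or whether a superlinear bound holds for an unrestricted number of passes. Correlated noise, irregular hierarchies and inequality constraints are not treated.

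## Appendix A. Summary of Notation

| Notation | Meaning |
|---|---|
| $\mathcal O$, $n$ | observed tables; number of noisy counts |
| $\sigma$, $P(\sigma)$, $\mathcal P$ | variances; BLUE matrix; set of BLUE matrices |
| $\Phi$, $G$ | constraint matrix; $\Phi\Sigma\Phi^\top$ |
| $s$, $d$ | cost; number of passes |
| $h_t$ | dimension of polynomial functions of degree at most $t$ |
| $\Gamma$, $\mathcal R$, $\mathcal G$ | graph of Section 5.2; inverses of grid matrices; layered family |

## Appendix B. Proofs and Technical Details

**Proof of Lemma 6.** For each $A\notin H$, choose an orthogonal matrix whose first row is constant and positive. A Householder reflection will do, and it can be applied in two passes at cost $O(|A|)$. Apply these matrices along all variables outside $H$ in every noisy table. Let $x$ be the result of doing the same to $Y^{\mathcal A}$.

For fixed coordinates in $H$, the noise covariance within a table is a multiple of the identity. The transformation therefore leaves $\Sigma$ unchanged.

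Summing over $A$ is the same as multiplying the first transformed coordinate by $|A|^{1/2}$. Consider the transformed count of table $S$ at $(v,w')\in V^{S\cap H}\times V^{S\setminus H}$, and extend $w'$ by ones to $w\in V^{\mathcal A\setminus H}$. After division by $|V^{\mathcal A\setminus(H\cup S)}|^{1/2}$, its mean is entry $v$ of the $S\cap H$ margin of $x(\cdot,w)$. Table $S$ contributes to a given $w$ exactly when $S\supset U$. The slices $x(\cdot,w)$ vary freely and their noises are uncorrelated, so the problem splits as stated.

For the last claim, take $H=\emptyset$. Pairwise agreement of margins says that all rescaled counts belonging to the same $w$ are equal. Define $x(w)$ to be their common value, or zero if there are none. Transforming back gives a detailed table with the required margins. The converse is immediate. ∎

**Proof of Lemma 7.** Let $K=\bigcap F$, and replace $F$ by a minimal connected subfamily with intersection $K$. We are done if $|F|\le2$, so suppose $|F|\ge3$.

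Let $R,R'$ be two leaves of a spanning tree of $F$. By minimality, some variable $x$ lies in every member except $R$, and some variable $y$ lies in every member except $R'$. The tree neighbors of $R$ and $R'$ contain both $x$ and $y$. Hence $R\cup\{x\}$ and $R'\cup\{y\}$ are covered. Since $R$ and $R'$ are overlaps, there are observed tables $T\supset R$ omitting $x$, and $T'\supset R'$ omitting $y$.

*First, $R\cap R'=K$.* Otherwise take $u\in(R\cap R')\setminus K$. A third member of $F$ omits $u$, so some observed table contains $x,y$ and omits $u$. On $\{x,y,u\}$, the tables $T$ and $T'$ have traces $yu$ and $xu$, and all three variables are covered. This is a triangle.

*Second, $R\cup R'$ is covered.* Otherwise choose a minimal $U\subset(R\cup R')\setminus\{x,y\}$ such that $U\cup\{x,y\}$ is not covered. Then $U$ is contained in neither $R$ nor $R'$. For each $u\in U$, some observed table $S_u$ contains $\{x,y\}\cup U\setminus\{u\}$ and omits $u$.

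Suppose $U$ has three elements $u_1,u_2,u_3$. By symmetry we may assume $u_1,u_2\in R$. On $\{x,u_1,u_2\}$, the tables $T,S_{u_1},S_{u_2},S_{u_3}$ have traces $u_1u_2$, $xu_2$, $xu_1$ and $xu_1u_2$. This is a triangle.

So $U=\{u,v\}$, with $u\in R$ and $v\in R'$. If $v\in T$, then $T,T',S_v,S_u$ give a triangle on $\{x,y,v\}$. Thus $v\notin T$, and likewise $u\notin T'$. On $\{u,y,x,v\}$, the tables $T,S_v,S_u,T'$ now have traces $uy$, $uyx$, $yxv$ and $xv$. The four variables are not covered, so they form a strip.

Each case contradicts the hypothesis. Hence $\{R,R'\}$ is connected with intersection $K$, which contradicts the minimality of $F$. ∎

**Proof of Theorem 8.** *Correctness.* By Lemma 6, $\ker\Phi=\mathcal L$. Block elimination of the positive semidefinite matrix $G=\Phi\Sigma\Phi^\top$ gives $G=LDL^\top$, with $L$ block unit lower triangular. The algorithm computes $\lambda=G^-\Phi\widetilde Y$, where $G^-=L^{-\top}D^+L^{-1}$ satisfies $GG^-G=G$.

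Since $\Phi Y=0$, the output is unbiased. Almost surely $\Phi\widetilde Y$ lies in the range of $\Phi\Sigma$, which is the range of $G$, so $\Phi\widehat Y=0$. Counts of variance zero are unchanged. Finally,
$$\operatorname{Cov}(\widehat Y,\Phi\widetilde Y)=\Sigma\Phi^\top(\mathrm{Id}-G^-G)=0,$$
because $\Sigma\Phi^\top$ vanishes on $\ker G$. Any other linear unbiased estimator differs from $\widehat Y$ by a linear function of $\Phi\widetilde Y$, so its covariance is no smaller.

*Sparsity.* Index the constraints by $(j,v)$ with $v\in V^{R_j}$, and join two of them if they share a count. If $(j,v)$ and $(i,w)$ are joined, then $R_j$ and $R_i$ are adjacent, and $v,w$ agree on $R_j\cap R_i$.

After groups $1,\dots,j-1$ are eliminated, each nonzero entry corresponds to a path whose interior lies in those groups. This follows by induction, since the Moore–Penrose inverse respects a block diagonal structure. Consequently, for $i\ge j$, any nonzero entry in block $(i,j)$ of $L$, of $D^+$ or of an intermediate $G$ corresponds to a path from $(j,v)$ to $(i,w)$. All nodes of this path except the last lie in groups $1,\dots,j$.

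Let $F_j$ be the connected component of $R_j$ among $R_1,\dots,R_j$, and let $K_j=\bigcap F_j$. Along such a path, the coordinates in $K_j$ are constant until the last step. Thus $w$ agrees with $v$ on $K_j\cap R_i$. The block has at most $|V^{R_j}|\,b_{ij}$ nonzero entries, where $b_{ij}=|V^{R_i\setminus K_j}|$.

We claim that whenever such a path exists,
$$|V^{R_j}|\,b_{ij}\le n. \tag{6}$$
The family $F_j\cup\{R_i\}$ is connected and has intersection $K_j\cap R_i$. Take $R,R'$ from Lemma 7. If both equal $R_i$, then $R_i\subset K_j$ and $b_{ij}=1$. Otherwise we may assume $R\in F_j$. The ordering then gives $|V^R|\ge|V^{R_j}|$ and $|V^{R'}|\ge|V^{R_i}|$, so (6) follows from (2).

There are $O(1)$ blocks, and $\Phi$ has $O(n)$ nonzero entries. This proves the bounds on cost, passes and memory.

*Setup.* Eliminating group $j$ splits into $|V^{K_j}|$ dense computations, each with a pivot of order $b_{jj}$. Let $b$ be the largest $b_{ij}$ among the blocks above. The work is $O(|V^{K_j}|\,b_{jj}b^2)=O(|V^{R_j}|\,b^2)$. Since $b\le|V^{R_j}|$, (6) gives $b\le\sqrt n$, and the work is $O(n^{3/2})$. ∎

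**Proof of Lemma 10.** Part 1 follows by restriction and substitution. For part 2, multiply basis functions from the separate factors. For part 3, choose $h_t(M_0(W))$ polynomials and equally many points of $W$ whose evaluation matrix is nonsingular at $M_0$. It remains nonsingular for small $\varepsilon$, and rescaling entries is a linear map.

For part 4, fix a graph with $s$ edges and $d$ passes. Each entry of the matrix it computes is a polynomial of degree at most $d$ in the $s$ weights. Among polynomials of degree at most $t$ in the entries, those vanishing for all weights therefore form a subspace of codimension at most $\binom{s+dt}{s}$.

If $h_t(\mathcal M)$ exceeds this number, one such polynomial $f$ does not vanish on $\mathcal M$. The graph can then compute $M(\sigma)$ only on the zero set of the nonzero rational function $f(M(\sigma))$, which is null. There are countably many graphs and values of $t$. ∎

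**Proof of Lemma 12.** We begin with part 2. Partition the variables into sets $A$ and $C$ of size $k-r$, a single variable $B$, and a set $E$ of size $2r-k-1$. Fix $A_1\in A$. The tables $EBC$, $EAB$ and $EA_1C$ all have order $r$. Let $\mathcal K$ consist of:

- the detailed table and all of $EBC$;
- the counts of $EAB$ in which $A_1$ has level at most $I/2$;
- the counts of $EA_1C$ in which $A_1$ has level above $I/2$.

Each retained marginal count equals a sum of detailed cells. These $O(I^r)$ constraints form a basis, and each marginal count is private to its constraint.

A detailed cell $(e,a,b,c)$ appears in exactly two of these constraints. They are $(e,b,c)$ and $(e,a,b)$ if $a_1\le I/2$, and $(e,b,c)$ and $(e,a_1,c)$ otherwise. For each $e$, use the $(e,b,c)$ as main nodes, the $(e,a,b)$ as extra nodes of row $b$, and the $(e,a_1,c)$ as extra nodes of column $c$. There are enough of each to contain $\Gamma(J,JI^{k-r-1})$.

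With $k=3$ and $r=2$, this construction uses only $ABC$, $AB$, $AC$ and $BC$. It therefore also handles the triangle.

For the strip, let $\mathcal K$ consist of the tables $AB$, $ABC$, $BCD$ and $CD$, without the counts of $AB$ having $a=I$. Consider the constraints
$$\alpha_{ab}:\ \sum_cY^{ABC}_{abc}=Y^{AB}_{ab},\qquad \beta_{bc}:\ \sum_aY^{ABC}_{abc}=\sum_dY^{BCD}_{bcd},\qquad \gamma_{cd}:\ \sum_bY^{BCD}_{bcd}=Y^{CD}_{cd}.$$
They are independent and imply pairwise agreement of margins. By Lemma 6 they are a basis of the constraints on the four tables. Removing the $\alpha_{Ib}$ leaves a basis for $\mathcal K$.

The marginal counts are private to the $\alpha$'s and $\gamma$'s, and cell $(I,b,c)$ of $ABC$ is private to $\beta_{bc}$. For $a<I$, cell $(a,b,c)$ joins $\alpha_{ab}$ to $\beta_{bc}$. Cell $(b,c,d)$ joins $\beta_{bc}$ to $\gamma_{cd}$. Take the $\beta$'s as main nodes. ∎

**Proof of Lemma 13.** *Step 1: discard the counts outside $\mathcal K$.* Give them a common variance $\tau$, and extend $\mathcal U$ to a basis of all constraints. The added rows remain independent when restricted to the discarded counts. Otherwise a nonzero combination of them would involve only $\mathcal K$.

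Thus $\tau$ enters $G$ only as $\tau$ times a positive definite matrix in the block of the added rows. As $\tau\to\infty$, the inverse tends to $\operatorname{diag}(G_0^{-1},0)$, where $G_0$ is the block indexed by $\mathcal U$. The $\mathcal K\times\mathcal K$ block of $P$ tends to the matrix $P_0$ given by (1) for $\mathcal K$ and $\mathcal U$. By Lemma 10, $h_t(\mathcal P)\ge h_t(\{P_0\})$.

*Step 2: recover the inverse.* Let $j(u)$ be a private count of $u$. By (1),
$$(\mathrm{Id}-P_0)_{j(u),j(v)}=\pm\sigma_{j(u)}(G_0^{-1})_{uv}.$$
Up to sign, a monomial of degree at most $t$ in $G_0^{-1}$ is therefore a monomial in $\mathrm{Id}-P_0$ of the same degree, multiplied by one of at most $(t+1)^p$ monomials in the $1/\sigma_{j(u)}$. Hence
$$h_t(\{G_0^{-1}\})\le(t+1)^p\,h_t(\mathcal P).$$

*Step 3: allow complex variances.* A polynomial relation among the entries of $G_0^{-1}$ that holds for positive $\sigma$ also holds for every complex $\sigma$ with $\det G_0\ne0$. Allowing these values does not change $h_t$.

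We can now make $G_0$ any invertible complex symmetric matrix whose off-diagonal entries lie on the realized graph. Use one count for each edge, correct the diagonal with the private counts, and give all other counts variance zero. The $N$ copies can be chosen independently. By parts 1 and 2 of Lemma 10, it remains to obtain $\mathcal R(J,J')$ from one copy.

*Step 4: eliminate the extra nodes.* Give them diagonal entry one. Taking the Schur complement subtracts a matrix $X^\top X$ from each row and each column of main nodes, where $X$ is an arbitrary square matrix. Every complex symmetric matrix has the form $-X^\top X$. So the main block of the inverse can be the inverse of any invertible symmetric grid matrix on $[2J]\times[2J']$.

*Step 5: remove symmetry.* Write an invertible grid matrix on $[J]\times[J']$ as $Z=Z_{\rm row}+Z_{\rm col}$, with the terms supported within grid rows and grid columns respectively. Split the larger grid into quadrants $00,01,10,11$, the first digit indicating the half of the rows. From quadrants $(00,11)$ to quadrants $(01,10)$, place
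$$Z'=\begin{pmatrix}Z_{\rm row}&Z_{\rm col}\\-\mathrm{Id}&\mathrm{Id}\end{pmatrix}.$$
Then $\begin{pmatrix}0&Z'\\Z'^\top&0\end{pmatrix}$ is an invertible symmetric grid matrix. Its inverse contains $Z'^{-1}$, whose upper left block is $Z^{-1}$. ∎

**Proof of Lemma 14.** Put $b=\lfloor J'/4\rfloor$ and $\gamma=\lfloor J/(2\ell m)\rfloor$, so that $\gamma\ge\ell$. Label some of the grid rows by triples $(i,y,g)$, with $i\in[\ell]$, $y\in[m]$ and $0\le g<2\gamma$. Label $4b$ of the columns by $\mathbb Z_2\times\mathbb Z_{2b}$. In row $(i,y,g)$, place

- a node $\mathrm{in}(i,y,x)$ in column $(i,x)$, for each $gb\le x<(g+1)b$;
- a node $\mathrm{out}(i,y,g,x)$ in column $(i+1,x)$, for each $gb\le x<(g+2)b$.

These positions are distinct. Add the following arcs whenever both endpoints exist:
$$\mathrm{in}(i,y,x)\to\mathrm{out}(i,y,\lfloor x/b\rfloor,x+u)\quad\text{with weight }\varepsilon^{u^2}w_{i,y,x,u}\qquad(0\le u<b),$$
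$$\mathrm{out}(i,y,g,x)\to\mathrm{in}(i+1,y',x)\quad\text{with weight }\Lambda_i(y',y).$$
The $w$'s are free parameters. Arcs of the first kind stay in a grid row, and arcs of the second kind stay in a grid column. The graph is acyclic. Hence the identity minus its weighted adjacency matrix is an invertible grid matrix, and its inverse lists the sums of path weights.

Fix $0\le x<\gamma b$ and $0\le u<b$, and put $x_i=x+(i-1)u$. Then $x_i<2\gamma b$ for all $i\le\ell$. Consider the paths from $\mathrm{in}(i,y,x_i)$ to $\mathrm{out}(j,y',\lfloor x_j/b\rfloor,x_j+u)$. Their increments $u_i,\dots,u_j$ have sum $(j-i+1)u$. The sum of their squares is therefore smallest exactly when every increment equals $u$.

Divide the path sum by $\varepsilon^{(j-i+1)u^2}$ and let $\varepsilon\to0$. The limit is entry $(y',y)$ of (3), with
$$W_a=\operatorname{diag}\big(w_{a,1,x_a,u},\dots,w_{a,m,x_a,u}\big).$$
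Different pairs $(x,u)$ use disjoint sets of parameters. We obtain $N'=\gamma b^2$ independent copies of $\mathcal G$. Since $\gamma\ge J/(4\ell m)$ and $b\ge J'/8$, this number lies in the stated range. Parts 1–3 of Lemma 10 complete the proof. ∎

**Proof of Lemma 15, part 1.** We construct $t$ paths whose weights are limits of rescaled entries of (3), and then show that their $2^t$ subset products are distinct monomials.

*The paths.* Number the layers $0,\dots,3^q-1$, and call the coordinates $0,\dots,m-1$ *heights*. For the transition into layer $i\ge1$, write $i=3^{a-1}i'$ with $3\nmid i'$, and let $\kappa\in\{1,2\}$ be the residue of $i'$ modulo 3. For $0\le j<4^a$, let the transition matrix raise the height by $\kappa j$ with weight $\varepsilon^{c(j)}$, where
$$c(j)=\kappa\,4^{q-a}j(j+1)/2.$$
Its other entries are zero.

Fix an integer $0\le\theta<4^q$. From $j-1$ to $j$, the function $c(j)-(\theta+\tfrac12)\kappa j$ changes by $\kappa(4^{q-a}j-\theta-\tfrac12)$. Its unique minimizer is thus $j=\lfloor\theta/4^{q-a}\rfloor$. A path making this choice at every transition has a strictly smaller total exponent than any other path with the same endpoints, since all such paths have the same total rise. After rescaling, the corresponding entry of (3) tends to the product of the diagonal parameters along that path.

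An *$a$-block* is a set of $3^a$ consecutive layers starting at a multiple of $3^a$. On an $a$-block $Q$, the shape of the path depends only on $\mu=\lfloor\theta/4^{q-a}\rfloor$. Encode the path starting at height zero by $\pi(Q,\mu)\in\mathbb Z[X]^\ell$, whose entry in layer $i\in Q$ is $X^{\text{height}}$ and whose other entries are zero. Starting at height $y$ multiplies this vector by $X^y$. Multiplying path monomials corresponds to adding these vectors.

Let $Q_0,Q_1,Q_2$ be the thirds of $Q$, and write $\mu=4\nu+e$ with $0\le e<4$. The two jumps between the thirds are $\mu$ and $2\mu$. If $\Delta$ is the rise within each third, then
$$\pi(Q,\mu)=\pi(Q_0,\nu)+X^{\Delta+\mu}\pi(Q_1,\nu)+X^{2\Delta+3\mu}\pi(Q_2,\nu). \tag{7}$$
By induction, the rise on an $a$-block is at most $12\cdot4^a$. Every starting height below $4\cdot4^q$ is therefore admissible.

*A basis at each scale.* Let $E_a$ be the set of integers with $a$ base-four digits, all in $\{0,1,3\}$ and with leading zeros allowed. Thus $E_0=\{0\}$. The *scale-$a$ vectors* are the $\pi(Q,\mu)$ with $Q$ an $a$-block and $\mu\in E_a$. There are $\ell$ of them.

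By (7), each scale is obtained from the preceding one by $3\times3$ blocks. Up to column factors, these have rows $(1,z,z^3)$ for $z\in\{1,X,X^3\}$. Their determinant is a nonzero Vandermonde determinant times $1+X+X^3$. So the vectors at each scale form a basis of $\mathbb Q(X)^\ell$.

*The selected paths.* Select $X^y\pi(Q,\nu)$ whenever

- $0\le a<q$, and $Q$ is an $a$-block that is the last third of an $(a+1)$-block;
- $\nu\in E_a$;
- $y\in\{0,4,\dots,4(4^q-1)\}$.

There are $q\,3^{q-1}4^q=t$ selected vectors. Suppose two different subsets have the same sum. Then $\sum f_{Q,\nu}\,\pi(Q,\nu)=0$, where the $f_{Q,\nu}$ are polynomials in $X^4$ with coefficients in $\{0,\pm1\}$, not all zero.

Let $a$ be the lowest scale with a nonzero coefficient, say $f=f_{Q_2,\nu}$, where $Q_2$ is the last third of $Q$. By (7), all terms of higher scale are $\mathbb Z[X]$-combinations of scale-$(a+1)$ vectors. Let $g_e$ be the resulting coefficient of $\pi(Q,4\nu+e)$, for $e\in\{0,1,3\}$. Comparing the coefficients of $\pi(Q_0,\nu)$, $\pi(Q_1,\nu)$ and $\pi(Q_2,\nu)$ gives
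$$\sum_eg_e=0,\qquad\sum_eg_eX^e=0,\qquad f=-X^{2\Delta+12\nu}\sum_eg_eX^{3e}.$$

Each $z\in\{1,X,X^3\}$ satisfies $z^3=s_1z^2-s_2z+s_3$, where the $s_i$ are the elementary symmetric functions of these three values. The first two equations thus give $\sum_eg_eX^{3e}=s_1\sum_eg_eX^{2e}$. Therefore $s_1=1+X+X^3$ divides $f$.

This cubic has a single real root, which lies in $(-0.7,0)$. Its complex roots $\xi$ consequently satisfy $|\xi|^4>1/0.49>2$. But a nonzero polynomial with coefficients in $\{0,\pm1\}$ has no root of modulus at least 2. Hence $f(\xi)\ne0$, a contradiction.

The $2^t$ subset products are therefore distinct monomials. By part 3 of Lemma 10, $h_t\ge2^t$ for a sufficiently small fixed $\varepsilon$. ∎

**Proof of Lemma 15, part 2.** Let $t=2^q$, and take parameters $x_1,\dots,x_t$ and inputs $c_1,\dots,c_t$. For a dyadic interval $Q\subset[t]$, write
$$\sum_{i\in Q}\frac{c_i}{1-x_iX}=\frac{f_Q}{g_Q},\qquad g_Q=\prod_{i\in Q}(1-x_iX),\qquad\deg f_Q<|Q|.$$
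If $Q$ has halves $Q'$ and $Q''$, then $f_Q=f_{Q'}g_{Q''}+f_{Q''}g_{Q'}$.

To compute $f_Q$, evaluate $f_{Q'}$ and $f_{Q''}$ at $|Q|$ fixed points, multiply by the values of $g_{Q''}$ and $g_{Q'}$, add, and interpolate. Only the multiplications depend on $x$. So each of the $q$ levels uses one diagonal layer of width $2t$ between fixed linear maps.

One more such layer multiplies $f_{[t]}$ by the power series $1/g_{[t]}$ truncated below degree $t$. The first $t$ coefficients of the result are $\sum_ic_ix_i^j$, for $0\le j<t$. Add identity layers at both ends and pad with zeros. The full product then contains the matrix $(x_i^j)$ for every $x$. Products of $t$ of its entries include the $t^t$ distinct monomials $\prod_ix_i^{j_i}$. ∎

**Proof of Theorem 16.** For each family in Lemma 15, take the largest $q$ with $2\ell^2m\le J$, and apply Lemmas 14 and 13.

For the first family, $q=\Theta(\log I)$. We get $t_1=NN'q\ell m/48=\Omega(n\log n)$ and $h_{t_1}(\mathcal P)\ge2^{t_1}(t_1+1)^{-p}$.

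For the second, $2^q=\Theta(I/\log^2I)$. We get $t_2=NN'2^q=\Omega(n/\log n)$ and $h_{t_2}(\mathcal P)\ge2^{qt_2}(t_2+1)^{-p}$.

In both cases $p\log(t_i+1)=O(n\log n/I)=o(t_i)$. This proves (4).

Now apply part 4 of Lemma 10 to a procedure with cost $s$ and $d$ passes. With $x=t_1/s$,
$$2^{t_1/2}\le\binom{s+dt_1}{s}\le\big(e(1+dx)\big)^s.$$
So $\tfrac{\ln2}{2}x\le1+\ln d+\ln(1+x)$, which gives $x=O(\log2d)$. This is the first bound in (5). Similarly,
$$(cI/\log^2I)^{t_2}\le\binom{s+dt_2}{dt_2}\le\Big(e\big(1+\tfrac{s}{dt_2}\big)\Big)^{dt_2}.$$
Thus $s\ge dt_2\big(e^{-1}(cI/\log^2I)^{1/d}-1\big)$, which gives the second bound. ∎

**Proof of Theorem 4.** Part 1 is Theorem 8. For part 2, let $H$ be the variables of the obstruction. The largest trace on $H$ has exactly three variables, so $n=\Theta(I^3)$.

Restrict to variances that depend only on $H$, and take $w=(1,\dots,1)$ in Lemma 6. The BLUE matrices of the design of traces on $H$, with arbitrary positive variances, are then a fixed linear image of a subset of $\mathcal P$. That design satisfies (4), by Lemma 12 and Theorem 16. By part 1 of Lemma 10, so does $\mathcal P$. Now (5) gives the result. ∎

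**Proof of Theorem 17.** Suppose $r\le k/2$. Use one constraint for each marginal count, equating it with a sum of detailed cells. Then $G^+$ has $O(I^{2r})=O(n)$ entries. So $\widetilde Y-\Sigma\Phi^\top G^+\Phi\widetilde Y$ takes three passes and $O(n)$ cost, and it is the BLUE by the argument of Theorem 8.

For $r>k/2$, part 2 of Lemma 12 gives $NJJ'^2=\Theta(I^k)=\Theta(n)$ and $p=O(I^r)=O(n/I)$. Apply Theorem 16. ∎

**Proof of Corollary 18.** If $|H|\le2$, each design $\mathcal O_U$ in Lemma 6 has too few variables to be obstructed. If the detailed table is observed, then $H\in\mathcal O_U$, so $\mathcal O_U$ has no strip. Any triangle of $\mathcal O_U$ is a triangle of $\mathcal O$ inside $H$. Under either hypothesis, Theorem 8 therefore applies to all the subproblems, and their sizes sum to $n$.

For part 2, the proof of Theorem 4 establishes (4) using only variances that depend on the triangle. So (4) holds for the family of variances that depend only on $H$. ∎

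**Proof of Corollary 19.** Arrange a three-way table with $I-1$ levels per variable, together with all its margins, in an $I\times I\times I$ array. Change the sign of each count once for every variable summed out. Then $\mathcal L$ is the space of arrays with all line sums zero, and $\mathcal L^\perp$ is the model space of part 1. By (1), the matrix of the fit with weights $\sigma$ is $\mathrm{Id}-P(\sigma)^\top$. Invertible affine maps preserve $h_t$, so these matrices satisfy (4). This proves part 1.

For part 2, let $M$ map the detailed table to its margins, and let $\Sigma_0$ be the fixed covariance of the margins. Give the detailed table covariance $\tau\Sigma_1$. As $\tau\to\infty$, the detailed block of $\mathrm{Id}-P$ satisfies
$$\tau\Sigma_1M^\top(\Sigma_0+\tau M\Sigma_1M^\top)^{-1}M\ \longrightarrow\ \Sigma_1M^\top(M\Sigma_1M^\top)^+M,$$
as the singular value decomposition of $\Sigma_0^{-1/2}M\Sigma_1^{1/2}$ shows. The limit is the transpose of the matrix in part 1. Parts 1 and 3 of Lemma 10 give (4), and (5) follows. ∎
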